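# Universal bias correction in conditional multivariate extremes

Claude

*Autonomous unpublished manuscript*

## Abstract

Bias-corrected estimators of the stable tail dependence function are built for a prescribed form of the bias. We determine when a covariate makes it possible to learn the correction from the data instead. The covariate has dimension $p$ and a density bounded above and below, the tail of the conditional copula is Hölder of order $\gamma\le 1$ in the covariate, and the bias at tail fraction $t$ is $O(t^s)$. The loss is integrated quadratic loss. A bias model is any class of such laws that contains the bias-free ones and is closed under an explicit domination relation. This covers expansions of any order with unknown, covariate-free exponents, and separable biases of arbitrary shape. We prove that a single estimator can attain the minimax rate of every bias model if and only if $sp>\gamma$. The criterion holds for known margins. It also holds for unknown margins that are sufficiently smooth in the covariate, under a smoothness condition on the copula. The estimator regresses exceedances of a high threshold on local estimators computed over a grid of thresholds and bandwidths.

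**Keywords:** Adaptive estimation, bias correction, conditional stable tail dependence function, minimax risk.

## 1 Introduction

The joint extremes of a random vector $Y=(Y^{(1)},\ldots,Y^{(d)})$, $d\ge2$, are described by its stable tail dependence function (see de Haan and Ferreira, 2006). Suppose that $Y$ is recorded together with a covariate $X\in[0,1]^p$ and has continuous conditional margins $F_i(\cdot|x)$. Put $U^{(i)}:=1-F_i(Y^{(i)}|X)$ and

$$\Phi(u|x):=\mathbb P\big(U^{(1)}\le u_1\text{ or }\ldots\text{ or }U^{(d)}\le u_d\,\big|\,X=x\big).$$

The conditional stable tail dependence function is

$$L(y|x):=\lim_{t\downarrow0}t^{-1}\Phi(ty|x).\tag{1}$$

Data only give access to positive $t$, which causes a bias. Without covariates, Drees and Huang (1998) showed that a bias of order $t^s$ leads to the optimal rate $n^{-s/(2s+1)}$. To do better, one needs information on its shape. Fougères *et al.* (2015) and Beirlant *et al.* (2016) postulate a regularly varying leading term and remove it.

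In the regression context, local estimators were introduced by Gardes and Girard (2015) and Escobar-Bach *et al.* (2018). Our starting point is Escobar-Bach *et al.* (2020), who correct the bias at a fixed covariate value under a third order condition. For the tail index, Boucheron and Thomas (2015) and Lederer *et al.* (2025) select a threshold without a parametric form for the bias, but do not remove the bias. Zhou (2026) removes a prescribed number of power terms with an unknown exponent.

In all these works the form of any correction is chosen in advance. We ask whether one estimator can do as well as if it had been told the right form, whatever that is. A covariate offers a way. Estimating a function of $x$ requires many exceedances, but a correction formula shared by all $x$ has few coefficients. These can be fitted to exceedances of a much higher threshold, pooled over the covariate space. Such exceedances are too rare for local estimation, but they are nearly unbiased. This reverses the usual practice of estimating the bias at a lower threshold.

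We work with integrated quadratic loss, a covariate density bounded above and below, and a Hölder condition of order $\gamma\le1$. The margins are either known, or unknown with the margins and the copula both smooth enough. There are three results.

- At every law $P$, the risk of our estimator is at most a constant times $W_n(P)^{1/2}+\psi_n(P)$. The first term measures the best linear correction for $P$. For a bias of order $t^s$, the second is the covariate-free rate $n^{-s/(2s+1)}$, up to logarithms.
- No estimator, linear or not, improves on the order $W_n(P)^{1/2}$ over the laws dominated by $P$, in the sense of Section 2.3.
- An estimator that is rate-minimax over all bias models of order $s$, in the sense of Section 2.4, exists if and only if $sp>\gamma$.

We are not aware of an earlier result of this kind in extreme value theory. Several tools come from elsewhere. We use linear aggregation (Nemirovski, 2000; Tsybakov, 2003) and the selection rule of Lepski (1990). Competing with a blockwise linear oracle goes back to Efromovich and Pinsker (1984). Our lower bound follows the hardest-subproblem ideas of Donoho *et al.* (1990) and Donoho (1994). Unknown margins are handled by an orthogonal score, as in Chernozhukov *et al.* (2018).

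Section 2 defines the estimator and states the results. Section 3 gives examples. The proofs are in Section 4.

## 2 Estimators and convergence results

We observe $4n$ independent copies of $(X,Y)\sim P$, split into four blocks of size $n$. Write $|u|:=\sum_i|u_i|$. By homogeneity, it is enough to consider $|y|=1$. Fix $\tau>0$ and a probability measure $\nu$ on $S:=\{y:|y|=1,\ \min_iy_i\ge\tau\}$. A point mass is allowed. Let $\|\cdot\|$ and $\|\cdot\|_\infty$ be the norms of $L^2(P_X\otimes\nu)$ and $L^\infty(P_X\otimes\nu)$. For an estimator $\widetilde L$ and a class $\mathcal P$, set

$$R_n(\widetilde L,P):=\big(\mathbb E\|\widetilde L-L\|^2\big)^{1/2},\qquad R_n(\widetilde L,\mathcal P):=\sup_{P\in\mathcal P}R_n(\widetilde L,P),\qquad R_n^*(\mathcal P):=\inf_{\widetilde L}R_n(\widetilde L,\mathcal P).$$

Estimators may be randomized.

For $j\ge2$, let $t_j:=2^{-j}$ and $L_j(y|x):=\Phi(t_jy|x)/t_j$. Put $L_\infty:=L$. For $y\in S$, these functions take values in $[0,1]$.

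Let $\mathcal T_l$ be the partition of $[0,1]^p$ into $2^l$ congruent boxes obtained by halving the coordinates cyclically. Let $\Pi_l$ average a function of $x$ over each box of $\mathcal T_l$ with respect to $P_X$. The operators $\Delta_0:=\Pi_0$ and $\Delta_l:=\Pi_l-\Pi_{l-1}$ are mutually orthogonal projections whose sum is the identity.

The following conditions involve $\gamma\in(0,1]$, an integer $\eta\ge1$ and a constant $K$. We take $K$ larger than a number $K_0(d,\tau)\ge1$ specified in Section 4.3.

**First order condition.** *The limit (1) exists for all $x$ and all $y\in\mathbb R_+^d$.*

**Assumption $(\mathcal D)$.** *$X$ has a density with values in $[K^{-1},K]$.*

**Assumption $(\mathcal L)$.** *If $x,x'$ lie in the same box of $\mathcal T_l$ and $|u|\le1/2$, then $|\Phi(u|x)-\Phi(u|x')|\le K|u|2^{-l\gamma/p}$.*

Two more conditions are needed when the margins are unknown. Write $\overline F_i:=1-F_i$.

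**Assumption $(\mathcal F)$.** *Each $\overline F_i(z|\cdot)$ is $\eta$ times continuously differentiable. Its partial derivatives of order $k=1,\ldots,\eta$ are bounded in absolute value by $K\overline F_i(1+|\log\overline F_i|)^k$, read as zero where $\overline F_i=0$.*

**Assumption $(\mathcal S)$.** *For $y\in S$ and $t\le1/4$, the function $\Phi(\cdot|x)$ is differentiable at $ty$, and for $|u-ty|\le\tau t/2$,*

$$|\Phi(u|x)-\Phi(ty|x)-\nabla\Phi(ty|x)\cdot(u-ty)|\le K|u-ty|^2/t.$$

Assumption $(\mathcal F)$ allows, for example, Pareto margins with a smoothly varying index. Assumption $(\mathcal S)$ follows from second derivative bounds of the kind used by Segers (2012). We treat two settings together.

- **Setting I.** The margins are known. The class $\mathcal M$ consists of the laws with these margins that satisfy the first order condition, $(\mathcal D)$ and $(\mathcal L)$. Put $\kappa:=1/2$ and $A:=2$.
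- **Setting II.** The margins are unknown. The class $\mathcal M$ consists of the laws that satisfy all five conditions. Put

$$\kappa:=\min\Big\{\frac12,\ \frac{\eta}{2\eta+p}+\frac{\gamma}{2(2\gamma+p)}\Big\},\qquad A:=\eta\Big(2+\frac p\gamma\Big).$$

In Setting II, $\kappa=1/2$ exactly when $\eta\ge p(p+\gamma)/(2\gamma)$, for instance when $p=\gamma=\eta=1$.

Let $\varepsilon_n:=n^{-\kappa}(\log n)^A$ and $\sigma_j:=\varepsilon_nt_j^{-1/2}$. Let $J$ be the smallest integer with $t_J\le\varepsilon_n^2$. All statements are for $n\ge n_0$. The positive constants $c,C,n_0$ depend only on $d,p,\tau,\gamma,\eta,K$, and on $s$ once it is introduced.

### 2.1 Exceedance scores

**Proposition 2.1** *From the first two blocks one can construct functions $Z_j(X,Y;y)$, $2\le j\le J$, with the following property. For every $P\in\mathcal M$ there is an event $\Omega$ for these blocks, of probability at least $1-1/n$, on which*

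$$|Z_j|\le\frac{d+2}{t_j},\qquad\mathbb E\big(|Z_j|\,\big|\,X\big)\le d+2,\qquad\sum_{j=2}^Jt_j\big\|\mathbb E(Z_j|X)-L_j\big\|^2\le\varepsilon_n^2.\tag{2}$$

*The expectations refer to a new observation $(X,Y)$, and the first two bounds hold for all $y\in S$.*

In Setting I, $Z_j$ is $t_j^{-1}$ times the indicator that $U^{(i)}\le t_jy_i$ for some $i$. The score for Setting II is given in (11).

### 2.2 The bias-corrected estimator

For a function $\phi(X,Y;y)$, let $\widehat\Pi_l\phi(y|x)$ be its average over the observations of the third block whose covariate lies in the same box of $\mathcal T_l$ as $x$. An empty box inherits the value of its parent. Thus $\widehat\Pi_lZ_j$ is an uncorrected local estimator, with tail fraction $t_j$ and bandwidth of order $2^{-l/p}$. With $l_n:=\lfloor\log_2n\rfloor$, let

$$V:=\operatorname{span}\{\widehat\Pi_lZ_j:\ 2\le j\le J,\ 0\le l\le l_n\}.$$

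This space has dimension $D\le C\log^2n$. We choose one of its elements using the fourth block $(X_i,Y_i)_{i\le n}$ and independent draws $y_1,\ldots,y_n$ from $\nu$. Let $\|\cdot\|_n$ be the empirical $L^2$ norm at the points $(X_i,y_i)$. Let $H$ be the $n\times n$ orthogonal projection onto the vectors of values of the elements of $V$ at these points.

**Step 1.** For each $j$, let $\widehat f_j\in V$ be the least squares fit to the responses $Z_j(X_i,Y_i;y_i)\mathbb 1_{\{H_{ii}\le t_j\}}$. If it is not unique, take the coefficients of smallest Euclidean norm.

**Step 2.** Let $\widehat\jmath$ be the smallest $j$ such that $\|\widehat f_j-\widehat f_k\|_n\le6\sigma_k$ for all $k=j,\ldots,J$.

**Step 3.** Let $\widehat L$ be $\widehat f_{\widehat\jmath}$ truncated to $[0,1]$.

No feature of the bias enters this definition. In Setting I, neither does $\gamma$.

For $w=(w_j)_{j\ge2}$, put $\|w\|_*^2:=\sum_jw_j^2/t_j$, and note that $\sum_j|w_j|\le\|w\|_*$. With $\theta_l:=2^l/n$, define

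$$W_{n,l}:=\min_{\|w\|_*<\infty}\Big\{\Big\|\Delta_l\Big(L-\sum_{j\ge2}w_jL_j\Big)\Big\|^2+\theta_l\|w\|_*^2\Big\},\qquad W_n(P):=\sum_{l\ge1}W_{n,l}.\tag{3}$$

This is the best balance of squared bias and variance when the thresholds may be combined differently at each resolution. Finally, let

$$b_j:=\sup_{k\ge j}\|L_k-L\|,\qquad\psi_n(P):=\inf_{j\ge2}(b_j+\sigma_j).$$

**Theorem 2.2** *In either setting, for every $P\in\mathcal M$,*

$$R_n(\widehat L,P)\le\Big(\mathbb E\inf_{f\in V}\|f-L\|^2\Big)^{1/2}+C\psi_n(P),\tag{4}$$

*and*

$$R_n(\widehat L,P)\le C\big\{W_n(P)^{1/2}+\psi_n(P)\big\}.\tag{5}$$

No second order condition is assumed. The infimum in (4) is inside the expectation, so the competing coefficients may depend on the data and on $P$.

### 2.3 Comparison with all estimators

For a finitely supported sequence $a=(a_j)_{2\le j\le\infty}$, write $L[a]:=\sum_ja_jL_j$. Call $a$ a *contrast* if $\sum_ja_j=0$. The bias left by an extrapolation formula whose weights sum to one is $L[a]$ for a contrast $a$.

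We say that $Q\in\mathcal M$ is *dominated* by $P\in\mathcal M$ if the two laws have the same covariate distribution and conditional margins, and

$$\|\Delta_lL^Q[a]\|_\infty\le\|\Delta_lL^P[a]\|\tag{6}$$

for all $a$ when $l\ge1$, and for all contrasts when $l=0$. Let $\mathcal N(P)$ be the set of these laws. A class $\mathcal P\subset\mathcal M$ is *hereditary* if $\mathcal N(P)\subset\mathcal P$ for every $P\in\mathcal P$.

Arbitrary unions and intersections of hereditary classes are hereditary. So is any class defined by upper bounds on $\|L[a]\|$ for contrasts $a$, or on the $L^r$ norms of the $\Delta_lL[a]$, with $l\ge1$ and $2\le r\le\infty$.

Expansions of the bias also define hereditary classes. Indeed, let $Q\in\mathcal N(P)$. By (6), the assignment $\Delta_l(L_j^P-L^P)\mapsto\Delta_l(L_j^Q-L^Q)$ extends to a linear map $T_l$ of the range of $\Delta_l$ into itself, with $\|T_lg\|_\infty\le\|g\|$. The contraction $\sum_lT_l\Delta_l$ turns any expansion

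$$L_j-L=\sum_i\alpha_i(t_j)M_i+N_j$$

for $P$ into one for $Q$ with the same scalar functions $\alpha_i$. It does not increase the norms of the $M_i$ and $N_j$, or of their components at any resolution. The $\alpha_i$ are arbitrary, and they may range over any set.

**Theorem 2.3** *In either setting, $R_n^*(\mathcal N(P))\ge cW_n(P)^{1/2}$ for every $P\in\mathcal M$. Consequently, for every hereditary class $\mathcal P$,*

$$R_n(\widehat L,\mathcal P)\le C\Big\{R_n^*(\mathcal P)+\sup_{P\in\mathcal P}\psi_n(P)\Big\}.\tag{7}$$

### 2.4 Existence of a universal bias correction

For $s>0$, let $\mathcal M_s$ be the hereditary class of laws in $\mathcal M$ with $\|L_j-L\|\le Kt_j^s$ for all $j$. Here $s$ plays the role of $|\rho|$ in the second order condition. A law is *bias-free* if $\|L_j-L\|=0$ for all $j$.

A *bias model of order $s$* is a hereditary subclass of $\mathcal M_s$ that contains the bias-free laws of $\mathcal M$. A sequence of estimators $\widetilde L$ is *universal at order $s$* if $R_n(\widetilde L,\mathcal P)=O(R_n^*(\mathcal P))$ for every such model $\mathcal P$.

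**Theorem 2.4** *Consider either setting.*

*(a) Suppose that*

$$\frac{2\kappa s}{2s+1}>\frac{\gamma}{2\gamma+p}.\tag{8}$$

*Then, for every bias model $\mathcal P$ of order $s$, with constants not depending on $\mathcal P$,*

$$c\sup_{P\in\mathcal P}W_n(P)^{1/2}\le R_n^*(\mathcal P)\le R_n(\widehat L,\mathcal P)\le C\sup_{P\in\mathcal P}W_n(P)^{1/2}.$$

*(b) For every $s>0$ and every sequence of estimators $\widetilde L$, there is a fixed bias model $\mathcal P$ of order $s$ such that*

$$R_n^*(\mathcal P)\le Cn^{-\gamma/(2\gamma+p)}\qquad\text{and}\qquad\limsup_{n\to\infty}\Big(\frac n{\log n}\Big)^{s/(2s+1)}R_n(\widetilde L,\mathcal P)>0.$$

*(c) In Setting I, and in Setting II with $\eta\ge p(p+\gamma)/(2\gamma)$, an estimator that is universal at order $s$ exists if and only if $sp>\gamma$. In that case $\widehat L$ is one.*

When $\kappa=1/2$ and $sp\le\gamma$, part (b) also shows that the last term of (7) cannot be improved by more than a logarithmic factor.

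## 3 Examples

For $q\ge0$ and $s'\ge s$, let $\mathcal E(q,s')$ consist of the laws in $\mathcal M_s$ for which there are exponents $s_i\ge s$ and functions $M_i\in L^2(P_X\otimes\nu)$ with

$$\Big\|L_j-L-\sum_{i=1}^qt_j^{s_i}M_i\Big\|\le Kt_j^{s'}\qquad\text{for all }j.$$

A third order condition with power rates, holding uniformly in $x$, gives $q=1$, $s_1=|\rho|$ and $s'=|\rho+\rho'|$.

Next, fix any functions $\alpha_1,\ldots,\alpha_q$ that tend to zero at the origin. They need not be regularly varying. Let $\mathcal G(\alpha)$ consist of the laws in $\mathcal M_s$ with $L_j-L=\sum_i\alpha_i(t_j)M_i$ for some $M_i\in L^2(P_X\otimes\nu)$. By Section 2.3, both classes are bias models of order $s$.

**Corollary 3.1** *In either setting, with constants that may also depend on $q$, $s'$ and $\alpha$,*

$$\sup_{\mathcal E(q,s')}W_n^{1/2}\asymp n^{-1/(2+p/\gamma+1/s')},\qquad\sup_{\mathcal G(\alpha)}W_n^{1/2}\asymp n^{-\gamma/(2\gamma+p)}.$$

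*Under (8), these are the minimax rates of the two classes, and $\widehat L$ attains them.*

The first rate comes from the usual balance of bias and variance. Here it is reached without being given the number of terms, their exponents, or even the fact that they are powers.

The second rate is that of ordinary nonparametric regression. For finitely supported $\nu$, it applies to any law of $\mathcal M_s$ whose conditional copula is a mixture, with weights depending on $x$, of finitely many unknown copulas that have a limit (1).

Consider also the Archimax Model 2 of Escobar-Bach *et al.* (2020). For $K$ large, it belongs to Setting II with $p=\gamma=\eta=s=1$. The function $t\mapsto\Phi(ty|x)/t$ extends smoothly to $[0,1/4]$, uniformly in $x$ and $y\in S$, so it has Taylor expansions of all orders. By (5) and Corollary 3.1, the risk of $\widehat L$ is $O(n^{-1/3+\epsilon})$ for every $\epsilon>0$. In Theorem 2.5 of that paper, the rate $r=(kh)^{-1/2}$ must satisfy $h=o(r)$ and $(k/n)^2=O(r)$, so it is slower than $n^{-2/7}$.

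Their result is a limit law at a fixed covariate value, whereas ours concern integrated risk and give no limit law. Parametric copula families, and expansions whose exponents vary with $x$, are in general not hereditary. Theorem 2.2 applies to their members in $\mathcal M$, but we claim no optimality over those classes.

## 4 Proofs

Throughout, $\ell:=\log n$.

### 4.1 Proof of Proposition 2.1

Setting I is immediate. In Setting II, fix $t=t_j$ and put

$$e_1:=\ell^\eta(nt)^{-\eta/(2\eta+p)},\qquad e_2:=\ell^\eta(nt)^{-\gamma/(2\gamma+p)}.$$

Since $nt\ge\ell^{2A}/2$, we have $e_1\le e_2\le C\ell^{-\eta}$. Below, Bernstein's inequality is applied to polynomially many sums. The constants can therefore be chosen so that all the bounds hold together, for all $j$, with probability at least $1-1/n$. This defines $\Omega$. If a cell used below is empty, set $Z_j:=0$.

*Quantiles.* Divide $[0,1]^p$ into cubes of side $h:=1/\lceil(nt)^{1/(2\eta+p)}\rceil$. Divide each cube into a fixed number of congruent subcubes $B$. Take this number so large that a polynomial $g$ of degree less than $\eta$ oscillates on each subcube by at most half of $\sup|g|$ over the cube. This is possible by equivalence of norms in finite dimension.

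On $\Omega$, each subcube contains at least $cnh^p$ points of the first block. Let $\mathbb P_B$ be the average over these points. Then $\sup|g|\le2\max_B|\mathbb P_Bg|$. By duality, for each $x$ in the cube there are weights such that

$$\sum_B\omega_B(x)\mathbb P_Bg=g(x)\ \text{ for all such }g,\qquad\sum_B|\omega_B(x)|\le C.$$

This is the norming set argument of Jetter *et al.* (1999). Take the weights of smallest Euclidean norm, and set

$$\widehat S_i(z|x):=\sum_B\omega_B(x)\,\mathbb P_B\mathbb 1_{\{Y^{(i)}>z\}}.$$

By $(\mathcal F)$, the derivatives of order $k$ of $\overline F_i(z|\cdot)$ are at most $C\ell^k(\overline F_i+1/n)$ in absolute value. Since $(h\ell)^\eta\le e_1\le1$, the function $\overline F_i(z|\cdot)+1/n$ varies by a bounded factor on each cube. The remainder of its Taylor polynomial of degree $\eta-1$ at $x$ is thus at most $Ce_1\{\overline F_i(z|x)+t\}$ on the cube.

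Condition on the covariates, and let $m_B(z):=\mathbb P_B\overline F_i(z|\cdot)$. Apply Bernstein's inequality at points where $m_B$ is a multiple of $1/n$, and use monotonicity between them. For all $z$, this gives

$$\big|\mathbb P_B\mathbb 1_{\{Y^{(i)}>z\}}-m_B(z)\big|\le C\sqrt{\frac{m_B(z)\ell}{nh^p}}+\frac{C\ell}{nh^p}\le Ce_1\{m_B(z)+t\}.$$

Hence $|\widehat S_i-\overline F_i|\le Ce_1(\overline F_i+t)$ everywhere.

The step function $\widehat S_i(\cdot|x)$ goes from 1 to 0 with jumps of size at most $C/(nh^p)\le Ce_1t$. Let $\widehat q_i(u_i|x):=\inf\{z:\widehat S_i(z|x)\le u_i\}$ and $\widetilde u_i:=\overline F_i(\widehat q_i(u_i|x)|x)$. It follows that

$$|\widetilde u_i-u_i|\le Ce_1t\qquad\text{for all }x\text{ and }0<u_i\le2t.\tag{9}$$

Put $I_i(u_i):=\mathbb 1_{\{Y^{(i)}>\widehat q_i(u_i|X)\}}$ and $I(u):=\max_iI_i(u_i)$. Given $X=x$, their means are $\widetilde u_i$ and $\Phi(\widetilde u|x)$.

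*Derivatives.* Choose $m$ with $2^m\asymp(nt)^{p/(2\gamma+p)}$. For $|u|\le2t$ and $\min_iu_i\ge\tau t$, round the coordinates of $u$ down to multiples of $t/n$. Let $\widehat\Phi(u|x)$ be the average of $I$ at the rounded point, over the observations of the second block in the box of $\mathcal T_m$ containing $x$.

The function $\Phi(\cdot|x)$ is 1-Lipschitz. So (9), $(\mathcal L)$ and Bernstein's inequality give, uniformly,

$$|\widehat\Phi-\Phi|\le C\Big(e_1t+\frac tn+t2^{-m\gamma/p}+\sqrt{\frac{t\ell2^m}n}+\frac{\ell2^m}n\Big)\le Ce_2t.$$

Let $\widehat G_i(y|x)$ be the forward difference quotient of $\widehat\Phi(\cdot|x)$ at $ty$ in coordinate $i$, with step $t\sqrt{e_2}$, truncated to $[0,1]$. By $(\mathcal S)$,

$$|\widehat G_i(y|x)-\partial_i\Phi(ty|x)|\le C\sqrt{e_2}.\tag{10}$$

*The score.* Define

$$Z_j:=\frac1t\Big[I(ty)-\sum_{i=1}^d\widehat G_i(y|X)\{I_i(ty_i)-ty_i\}\Big].\tag{11}$$

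Then $|Z_j|\le(d+1)/t$. With $u=ty$ in (9), we get $\mathbb E(|Z_j|\,|X)\le(2|\widetilde u|+t)/t\le4$. Moreover, $(\mathcal S)$, (9) and (10) yield

$$|\mathbb E(Z_j|X)-L_j|\le C(e_1^2+e_1\sqrt{e_2})\le C\ell^{3\eta/2}(nt)^{-\kappa}.$$

As $\kappa\le1/2$ and $J\le C\ell$, the sum in (2) is at most $C\ell^{3\eta+1}n^{-2\kappa}$. This is less than $\varepsilon_n^2$ for large $n$, because $A\ge3\eta$. ∎

### 4.2 Proof of Theorem 2.2

Let $\widehat\Delta_0:=\widehat\Pi_0$ and $\widehat\Delta_l:=\widehat\Pi_l-\widehat\Pi_{l-1}$. For $B\in\mathcal T_{l-1}$ with children $B'$ and $B''$, put

$$\pi_B:=P_X(B')/P_X(B),\qquad\zeta_B:=\mathbb 1_{B'}-\pi_B\mathbb 1_B.$$

The function $\zeta_B$ lies in the range of $\Delta_l$. The $\zeta_B$ are mutually orthogonal, and $(\mathcal D)$ gives $cP_X(B)\le\|\zeta_B\|^2\le P_X(B)$.

**Lemma 4.1** *Let $\phi_0,\ldots,\phi_{l_n}$ be fixed functions of $(X,Y;y)$, with $m_l:=\mathbb E(\phi_l|X)$ and $\mathbb E(\phi_l^2|X)\le\mu_l$ for all $y$. Then*

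$$\mathbb E\Big\|\sum_{l\le l_n}(\widehat\Delta_l\phi_l-\Delta_lm_l)\Big\|^2\le C\sum_{l\le l_n}\theta_l\mu_l.$$

*Proof.* The term $l=0$ has mean square at most $\mu_0/n$. Let $l\ge1$ and $B\in\mathcal T_{l-1}$, and denote box counts by $N_B$.

Let $\delta_B$ be the difference between the means of $\phi_l$ on $B'$ and $B''$. Let $\widehat\delta_B$ be its empirical version, or zero if a child is empty. Put $\widehat\pi_B:=N_{B'}/N_B$, or $\pi_B$ if $N_B=0$. On $B$ we have $\widehat\Delta_l\phi_l=\widehat\delta_B(\mathbb 1_{B'}-\widehat\pi_B)$ and $\Delta_lm_l=\delta_B\zeta_B$. Their difference is

$$(\widehat\delta_B-\delta_B)\zeta_B-\delta_B(\widehat\pi_B-\pi_B)-(\widehat\delta_B-\delta_B)(\widehat\pi_B-\pi_B)=:E_{1l}+E_{2l}+E_{3l}.$$

Given the counts in $\mathcal T_l$, the mean of $(\widehat\delta_B-\delta_B)^2$ is at most $C\mu_l\{(1+N_{B'})^{-1}+(1+N_{B''})^{-1}\}$. Given $N_B$, the mean of $(\widehat\pi_B-\pi_B)^4$ is at most $C(1+N_B)^{-2}$. Also, $\delta_B^2\le4\mu_l$, and every box satisfies $\mathbb E(1+N_B)^{-2}\le2\{nP_X(B)\}^{-2}$. The Cauchy–Schwarz inequality now gives

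$$\mathbb E\|E_{1l}\|^2+\mathbb E\|E_{2l}\|^2\le C\theta_l\mu_l,\qquad\mathbb E\|E_{3l}\|^2\le C\theta_l^2\mu_l.$$

The $E_{1l}$ are mutually orthogonal. The $E_{2l}$ are martingale differences for the filtration generated by the counts. For the last terms, use Minkowski's inequality and

$$\Big(\sum_{l\le l_n}\theta_l\sqrt{\mu_l}\Big)^2\le\Big(\sum_{l\le l_n}\theta_l\Big)\sum_{l\le l_n}\theta_l\mu_l\le2\sum_{l\le l_n}\theta_l\mu_l.\qquad∎$$

We turn to the theorem. Both $\|\widehat L-L\|$ and $\inf_V\|f-L\|$ are at most 1, and $\psi_n\ge\varepsilon_n\ge\ell^2/\sqrt n$. Events of probability $C/n$ can therefore be discarded. Condition on the first two blocks, on $\Omega$, and write $\overline L_j:=\mathbb E(Z_j|X)$. By (2), $\|\overline L_j-L\|\le b_j+\sigma_j$.

Let $j_0$ be the smallest $j$ with $b_j\le\sigma_j$. Since $\sigma_J\ge1$, we have $j_0\le J$. If $j<j_0$, then $b_j\ge b_{j_0-1}>\sigma_{j_0}/\sqrt2$. Hence

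$$\sigma_{j_0}\le\sqrt2\,\psi_n.\tag{12}$$

*The fits.* Condition also on the third block, and identify functions with their vectors of values at the $(X_i,y_i)$. Given these points, the variables

$$\xi_{ij}:=\{Z_j(X_i,Y_i;y_i)-\overline L_j(y_i|X_i)\}\mathbb 1_{\{H_{ii}\le t_j\}},\qquad i=1,\ldots,n,$$

are independent and centered.

We use Bernstein's inequality in Hilbert space, which follows from Pinelis (1994, Theorem 3.4). Suppose that independent centered vectors have norms at most $b$, and that their expected squared norms sum to at most $v$. Then the norm of their sum exceeds $u$ with probability at most $2\exp\{-u^2/(2v+2bu/3)\}$.

The $i$-th column of $H$ has squared Euclidean norm $H_{ii}$, and $\sum_iH_{ii}\le D$. For the sum $H\xi_{\cdot j}$ we may thus take $b=Ct_j^{-1/2}$ and $v=CD/t_j$. With probability at least $1-n^{-2}$,

$$\|H\xi_{\cdot j}\|_n\le C\ell^{3/2}(nt_j)^{-1/2}.$$

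At most $D/t_j$ indices have $H_{ii}>t_j$. Replacing $\overline L_j$ by zero at these indices changes it by at most $C\{D/(nt_j)\}^{1/2}$ in empirical norm. Finally, the scalar Bernstein inequality gives $\|\overline L_j-L\|_n\le\|\overline L_j-L\|+C\sqrt{\ell/n}$ with probability at least $1-n^{-2}$.

Since $H$ is a contraction, we obtain, with probability at least $1-C/n$,

$$\|\widehat f_j-HL\|_n\le b_j+2\sigma_j,\qquad2\le j\le J.$$

*The selection.* On this event, $\|\widehat f_j-HL\|_n\le3\sigma_j$ for $j\ge j_0$. Thus $\widehat\jmath\le j_0$ and $\|\widehat f_{\widehat\jmath}-HL\|_n\le9\sigma_{j_0}$. Let $\overline f$ minimize $\|f-L\|$ over $V$. Truncation does not increase the error, so (12) gives

$$\|\widehat L-L\|_n\le\|\overline f-L\|_n+13\psi_n.\tag{13}$$

*The population norm.* We use the relative deviation inequality of Vapnik and Chervonenkis (Boucheron *et al.*, 2005, Theorem 5.1). If a class of sets has at most $N$ traces on any $2n$ points, then with probability at least $1-1/n$ all its members $G$ satisfy

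$$\mathbb P(G)-\mathbb P_n(G)\le e\sqrt{\mathbb P(G)},\qquad e:=2\sqrt{\log(4nN)/n}.$$

Apply it to the sets $\{g^2>u\}$, where $u\ge0$ and $g$ is the difference between a truncated element of $V$ and $L$. Each is a fixed Boolean combination of four positivity sets of functions in $\operatorname{span}(V,1,L)$. Hence $N\le(2n+1)^{4(D+2)}$, and $e\le\varepsilon_n$ for large $n$.

Integration over $u\in[0,1]$ gives $\|g\|^2\le\|g\|_n^2+e\|g\|$, so that $\|g\|\le\|g\|_n+e$. The conditional mean of $\|\overline f-L\|_n^2$ is $\|\overline f-L\|^2$. Together with (13) and Minkowski's inequality, this proves (4).

*A good element of $V$.* We now condition on the first two blocks only. By (2),

$$\mathbb E(|Z_jZ_k|\,|X)\le\frac{C}{\max(t_j,t_k)}=C\,\frac{2^{-|j-k|/2}}{\sqrt{t_jt_k}}.$$

It follows that $\mathbb E\{(\sum_{j\le J}w_jZ_j)^2|X\}\le C\|w\|_*^2$.

Let $w^l$ attain the minimum in (3). For $l\le l_n$, set $\phi_l:=Z_{j_0}$ if $\theta_l<\varepsilon_n^2$, which includes $l=0$. Otherwise set $\phi_l:=\sum_{j\le J}w_j^lZ_j$. Then $f:=\sum_{l\le l_n}\widehat\Delta_l\phi_l$ belongs to $V$, and Lemma 4.1 gives

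$$\mathbb E\Big\|f-\sum_{l\le l_n}\Delta_lm_l\Big\|^2\le C(\sigma_{j_0}^2+W_n).$$

We bound $\|\sum_{l\le l_n}\Delta_lm_l-L\|^2$ by orthogonality, in three ranges.

- The indices with $\theta_l<\varepsilon_n^2$ contribute at most $\|\overline L_{j_0}-L\|^2\le4\sigma_{j_0}^2$.
- For the other $l\le l_n$, both $\sum_{j>J}w^l_jL_j$ and $\sum_{j\le J}w^l_j(\overline L_j-L_j)$ have norm at most $\varepsilon_n\|w^l\|_*\le\sqrt{\theta_l}\|w^l\|_*$. This follows from the Cauchy–Schwarz inequality, $\sum_{j>J}t_j\le\varepsilon_n^2$ and (2). Hence $\|\Delta_l(m_l-L)\|\le3W_{n,l}^{1/2}$.
- For $l>l_n$ we have $\theta_l>1$, so $\|\Delta_lL\|\le W_{n,l}^{1/2}+\|w^l\|_*\le2W_{n,l}^{1/2}$.

By (12), $\mathbb E\|f-L\|^2\le C(W_n+\psi_n^2)$. Now (5) follows from (4). ∎

### 4.3 Proof of Theorem 2.3

The next lemma shows that any small convergent profile across thresholds is realized by a copula, at the statistical cost that appears in (3).

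**Lemma 4.2** *There are a function $\Lambda$ and a constant $\lambda_0\in(0,1]$ with the following property. Fix $0<\lambda\le\lambda_0$, and a covariate distribution and margins allowed in $\mathcal M$. For $l=1,\ldots,k$, let $\xi_l$ be constant on the boxes of $\mathcal T_l$ with $|\xi_l|\le1$. Let $(v_{lj})_{j\ge2}$ converge to $v_{l\infty}$ and satisfy $\sup_j|v_{lj}|\le2K2^{-l\gamma/p}$. Then there is $Q\in\mathcal M$, with this covariate distribution and these margins, such that*

$$L_j^Q(y|x)=\Lambda(y)+\lambda\sum_{l=1}^k\xi_l(x)v_{lj},\qquad y\in S,\quad2\le j\le\infty.$$

*Any two laws so constructed satisfy*

$$\chi^2(Q',Q)\le C\sum_{j\ge2}t_j\|L_j^{Q'}-L_j^Q\|^2.\tag{14}$$

*Proof.* Let $V_0,\ldots,V_d$ be independent and uniform on $(0,1)$. The distribution function of $V_0/(2V_i)$ is continuous, equals the identity on $[0,1/2]$, and exceeds $1/2$ afterwards. Let $U^{(i)}$ be the probability integral transform of $V_0/(2V_i)$. On $(0,1/2]^d$, the function $\Phi$ and the density of this vector $U$ are

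$$\Lambda(u):=2\,\mathbb E\max_iu_iV_i,\qquad c_0(u):=\frac{2(\min_iu_i)^{d+1}}{(d+1)\prod_iu_i^2}.$$

The density is homogeneous of degree $1-d$. The derivatives $\partial_i\Lambda(u)=2\,\mathbb E\{V_i\prod_{i'\ne i}\min(1,u_iV_i/u_{i'})\}$ are locally Lipschitz in the open orthant. By homogeneity, $\Lambda$ satisfies $(\mathcal S)$ with a constant $K_0(d,\tau)\ge1$.

Take a smooth function $\chi_1$ on the simplex, with values in $[0,1]$, equal to one on $S$ and to zero near the boundary. Take a smooth $\chi_2\ge0$, compactly supported in $(-1,1)$, whose integer translates sum to one. For a convergent sequence $v$, define

$$G(u):=|u|\,\chi_1(u/|u|)\,\chi_2(\log_2|u|),\qquad G_v(u):=\sum_{j\ge2}v_jt_jG(u/t_j),\qquad\dot c_v:=(-1)^{d+1}\partial_1\cdots\partial_dG_v.$$

The $j$-th term of $G_v$ is compactly supported in the open orthant, within $t_j/2<|u|<2t_j\le1/2$. By scaling,

$$|\dot c_v(u)|\le Cc_0(u)\sum_j|v_j|\,\mathbb 1_{\{t_j/2<|u|<2t_j\}}.$$

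At most two terms are nonzero at any $u$, and $\mathbb P(|U|<2t_j)\le2t_j$. Therefore

$$|\dot c_v|\le Cc_0\sup_j|v_j|,\qquad\int\dot c_v^2/c_0\le C\sum_jt_jv_j^2.\tag{15}$$

Each term of $\dot c_v$ integrates to zero in each coordinate separately. So, if $\sup_j|v_j|$ is small, adding the density $\dot c_v$ to the law of $U$ gives a probability law with uniform margins, and $c_0+\dot c_v\ge c_0/2$.

The integral of $\dot c_v$ over the upper orthant at $u$ is $-G_v(u)$. The new law therefore has $\Phi=\Lambda+G_v$ on $[0,1/2]^d$. We have $G_v(t_jy)=t_jv_j$ for $y\in S$. For all $y\ne0$, we have $G_v(ty)/t\to v_\infty|y|\chi_1(y/|y|)$ as $t\downarrow0$.

Given $X=x$, draw $U$ from this law with $v_j=\lambda\sum_l\xi_l(x)v_{lj}$, so that $|v_j|\le C\lambda$. Put $Y^{(i)}:=F_i^{-1}(1-U^{(i)}|X)$. The first order condition and the formula for $L_j^Q$ hold, and (14) follows from (15).

On a box of $\mathcal T_m$, only the terms with $l>m$ vary. Since $|G_v(u)|\le|u|\sup_j|v_j|$, the oscillation of $\Phi(u|\cdot)$ there is at most $C\lambda|u|2^{-m\gamma/p}$. The second derivatives of $G_v$ are at most $C\lambda/|u|$. As $K>K_0$, both $(\mathcal L)$ and $(\mathcal S)$ hold when $\lambda_0$ is small. ∎

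We use Assouad's argument in the following form. Consider laws $Q_\omega$ indexed by finitely many bits, with a common covariate distribution and targets $L^\omega=L^0+\sum_b\omega_bf_b$, where the $f_b$ are orthogonal. Suppose that changing one bit gives a divergence $\chi^2\le C/n$. Project an estimator on each $f_b$ and choose the nearer of the two possible values. This defines decisions $\widehat\omega_b$ with

$$\|\widetilde L-L^\omega\|^2\ge\frac14\sum_b\|f_b\|^2\,\mathbb 1_{\{\widehat\omega_b\ne\omega_b\}}.\tag{16}$$

The Kullback–Leibler divergence between samples from adjacent laws is at most $4C$. So, whatever the other bits, the two error probabilities of $\widehat\omega_b$ sum to at least $e^{-4C}/2$ (Tsybakov, 2009, Lemma 2.6).

Now fix $P\in\mathcal M$ and $l\ge1$. Let $w$ attain the minimum in (3), and let $g:=\Delta_l(L-\sum_jw_jL_j)$. The optimality conditions are $\langle g,\Delta_lL_j\rangle=\theta_lw_j/t_j$. Hence

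$$\langle g,\Delta_lL\rangle=\|g\|^2+\theta_l\|w\|_*^2=W_{n,l}.$$

For $2\le j\le\infty$, put $v_{lj}:=\langle g,\Delta_lL_j\rangle/W_{n,l}^{1/2}$, or zero if $W_{n,l}=0$. Both $\|g\|^2$ and $\theta_l\|w\|_*^2$ are at most $W_{n,l}$. Thus

$$v_{l\infty}=W_{n,l}^{1/2},\qquad\sum_{j\ge2}t_jv_{lj}^2\le\theta_l,\qquad\Big|\sum_ja_jv_{lj}\Big|\le\|\Delta_lL^P[a]\|\ \text{ for all }a.\tag{17}$$

By dominated convergence, $v_{lj}\to v_{l\infty}$. By $(\mathcal L)$, $|v_{lj}|\le\|\Delta_lL_j\|\le2K2^{-l\gamma/p}$.

Apply Lemma 4.2 with $\lambda=\lambda_0$, the covariate distribution and margins of $P$, and

$$\xi_l=\sum_{B\in\mathcal T_{l-1}}\omega_B\zeta_B,\qquad\omega_B\in\{0,1\},\quad l\le k.$$

The last part of (17) gives (6) for $l\ge1$. For $l=0$, (6) holds because $\Delta_0L_j^{Q_\omega}=\Lambda$ for all $j$. Hence $Q_\omega\in\mathcal N(P)$.

By (14) and (17), changing $\omega_B$ gives $\chi^2\le CP_X(B)\theta_l\le C/n$. It changes the target by $\lambda_0W_{n,l}^{1/2}\zeta_B$. Averaging (16) over $\omega$, we find

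$$R_n^*(\mathcal N(P))^2\ge c\sum_{l=1}^kW_{n,l}\sum_{B\in\mathcal T_{l-1}}\|\zeta_B\|^2\ge c\sum_{l=1}^kW_{n,l}.$$

Letting $k\to\infty$ proves the lower bound. Combined with (5), it gives (7). ∎

### 4.4 Proof of Theorem 2.4

The laws constructed here have a uniform covariate and, in Setting II, uniform margins. In Lemma 4.2 we take $\xi_l=\sum_{B\in\mathcal T_{l-1}}\zeta_B$. These functions are orthogonal, with norm $1/2$.

*Part (a).* Let $l\ge1$, $m\ge2$ and $0<r\le2^{-l\gamma/p}$. Let $Q_{l,m,r}$ be the law of Lemma 4.2 with $\lambda=\lambda_0$, $v_{lj}=r\mathbb 1_{\{j\ge m\}}$, and all other sequences zero. For any $w$, the number $z:=\sum_{j\ge m}w_j$ satisfies $z^2\le2t_m\|w\|_*^2$. Hence

$$W_n(Q_{l,m,r})\ge\inf_z\Big\{\frac{\lambda_0^2r^2}4(1-z)^2+\frac{\theta_lz^2}{2t_m}\Big\}\ge c\min\Big(r^2,\frac{\theta_l}{t_m}\Big).\tag{18}$$

For $m=2$, this law is bias-free. Taking $2^l\asymp n^{p/(2\gamma+p)}$ and $r=2^{-l\gamma/p}$ shows that every bias model satisfies

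$$\sup_{P\in\mathcal P}W_n(P)^{1/2}\ge cn^{-\gamma/(2\gamma+p)}.\tag{19}$$

On $\mathcal M_s$, the choice $t_j\asymp\varepsilon_n^{2/(2s+1)}$ gives $\psi_n\le C\varepsilon_n^{2s/(2s+1)}$. Under (8), this is negligible compared with (19). Part (a) follows from (5) and Theorem 2.3.

*Part (b).* For a sequence $a=(a_l)_{l\ge0}$ in $[0,1]$, let

$$\mathcal P_a:=\big\{P\in\mathcal M_s:\ \Delta_l\{L-L_3-a_l(L_2-L_3)\}=0\text{ for all }l\ge0\big\}.$$

The constraints involve contrasts, so $\mathcal P_a$ is a bias model of order $s$.

If $a$ is known, use $\sum_{l\le l^*}\widehat\Delta_l\{Z_3+a_l(Z_2-Z_3)\}$, truncated to $[0,1]$. By Lemma 4.1, (2) and $(\mathcal L)$, its squared risk over $\mathcal P_a$ is at most $C(2^{l^*}/n+\varepsilon_n^2+2^{-2l^*\gamma/p})$. Since $\kappa>\gamma/(2\gamma+p)$ in both settings, we get $R_n^*(\mathcal P_a)\le Cn^{-\gamma/(2\gamma+p)}$.

For the lower bound, let all the binary digits of all the $a_l$ be independent fair bits. Fix a large integer $k$ and put $r_k:=\sqrt k\,2^{-k}$. Let $m\ge4$ be the largest integer with $t_m^s\ge r_k$, and let $n_k:=4^k/t_m$. Then $n_k\asymp kr_k^{-2-1/s}$ and $k\asymp\log n_k$, so

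$$r_k\asymp\Big(\frac{\log n_k}{n_k}\Big)^{s/(2s+1)}.\tag{20}$$

For $1\le l<k$, let $\omega_l$ be the $(k-l)$-th digit of $a_l$, and put $a_l':=a_l-\omega_l2^{l-k}$. Define

$$v_{l2}:=2^{-l},\qquad v_{l3}:=0,\qquad v_{lj}:=2^{-l}a_l'+\omega_l2^{-k}\mathbb 1_{\{j\ge m\}}\quad(j\ge4).$$

Let $Q_{a,k}$ be the corresponding law of Lemma 4.2, with $\lambda=\min(\lambda_0,8^{-s})$. Since $v_{l\infty}=2^{-l}a_l$, it satisfies the linear constraints of $\mathcal P_a$. Its bias $\|L_j-L\|$ is at most $\lambda\le t_3^s$ for $j=2,3$. It is at most $r_k\le t_m^s$ for $4\le j<m$, and zero for $j\ge m$. Thus $Q_{a,k}\in\mathcal P_a$.

Condition on all digits other than $\omega_1,\ldots,\omega_{k-1}$. By (14), changing $\omega_l$ gives $\chi^2\le C4^{-k}t_m=C/n_k$. It changes the target by $\lambda2^{-k}\xi_l$. Apply (16) with $n=n_k$, and let $\varrho_k(a)\in[0,1]$ be the expected proportion of wrong decisions under $Q_{a,k}$. Then

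$$R_{n_k}(\widetilde L,\mathcal P_a)^2\ge c\,r_k^2\,\varrho_k(a),\qquad\mathbb E_a\varrho_k(a)\ge c.$$

As the $\varrho_k$ are bounded, Fatou's lemma gives $\mathbb E_a\limsup_k\varrho_k(a)\ge c$. Some fixed $a$ therefore has $\limsup_k\varrho_k(a)>0$. With (20), this proves (b).

*Part (c).* Here $\kappa=1/2$, so (8) is equivalent to $sp>\gamma$, and (a) shows that $\widehat L$ is then universal. If $sp\le\gamma$, then $s/(2s+1)\le\gamma/(2\gamma+p)$. For any sequence of estimators, (b) provides a model on which $R_n(\widetilde L,\mathcal P)/R_n^*(\mathcal P)$ is unbounded. ∎

### 4.5 Proof of Corollary 3.1

Put $r_n:=n^{-1/(2+p/\gamma+1/s')}$. Choose $m$ and $l$ with $t_m^{s'}\asymp2^{-l\gamma/p}\asymp r_n$, so that $\theta_l/t_m\asymp r_n^2$. For $P\in\mathcal E(q,s')$, define $w$ by

$$\sum_jw_jz^j=z^m\prod_{i=1}^q\frac{z-2^{-s_i}}{1-2^{-s_i}}.$$

These weights are bounded, are supported on $\{m,\ldots,m+q\}$, sum to one, and satisfy $\sum_jw_jt_j^{s_i}=0$. Use them in (3) up to resolution $l$, and use zero weights beyond. This gives

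$$W_n(P)\le C\big(t_m^{2s'}+\theta_l/t_m+2^{-2l\gamma/p}\big)\le Cr_n^2.$$

Conversely, $Q_{l,m,r}\in\mathcal E(q,s')$ for $r=\min(t_m^{s'},2^{-l\gamma/p})$, and (18) gives the matching lower bound.

For $\mathcal G(\alpha)$, note that the constant sequence 1 is not a linear combination of the null sequences $(\alpha_i(t_j))_j$. Hence some finitely supported $w$ satisfies $\sum_jw_j=1$ and $\sum_jw_j\alpha_i(t_j)=0$ for all $i$. Using it up to resolution $l$ gives $W_n\le C(\theta_l+2^{-2l\gamma/p})$. Take $2^l\asymp n^{p/(2\gamma+p)}$. The matching lower bound is (19). The last assertion follows from Theorem 2.4(a). ∎
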